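# The exact value of network information for variable selection in the high-dimensional Gaussian spatial auto-regressive model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selection procedures for the spatial auto-regressive (SAR) model take the weight matrix as given. We determine what is lost when the network is seen only through an arbitrary summary of $\theta\log_2 n$ bits per unit, $0\le\theta\le1$. The covariates and errors are independent Gaussian variables and the signal-to-noise ratio is fixed. The weight matrix is an unknown relabeling of a known row-standardized matrix satisfying the usual norm bounds. With $p_0=o(p)$ relevant covariates and $p_0\log p=o(n)$, the sharp signal threshold for selection with $o(p_0)$ errors is $\{2\log(p/p_0)/(nI_n(\theta))\}^{1/2}$. Here $I_n(\theta)$ is an explicit maximum over partitions of the units into at least $(1-\theta)n$ blocks. Below the threshold, every summary and every selector fail. Above it, a simple score procedure succeeds from a summary that reports a partition tuned to the nuisance parameters. The same threshold governs exact selection when $\log p_0=o(\log p)$. For the square lattice and for groups of equal size, $o(\log n)$ bits per unit give the same threshold as no network data at all.

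**Keywords:** spatial auto-regressive model; variable selection; unobserved network; sharp threshold; Fisher information

**Mathematics Subject Classification:** 62H11, 62J05, 62B10

## 1. Introduction

Outcomes of regions, firms or individuals often respond to the outcomes of their neighbors. The spatial auto-regressive (SAR) model describes this by

$$y=\rho Wy+X\beta+\varepsilon, \tag{1.1}$$

where $y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$, $\varepsilon\sim N_n(0,\sigma^2I)$ and $|\rho|<1$. The weight matrix $W$ is nonnegative, with zero diagonal and unit row sums. Variable selection aims at the set $s_0=\{j:\beta_j\ne0\}$, whose size is denoted by $p_0$.

The literature on this problem treats $W$ as known. Penalized estimators for $p<n$ were developed in [1–3]. Xu and Liu [4] proposed the profiled variable selection (PVS) procedure and studied its consistency when $p$ grows exponentially. Their partial profile score is proportional to the inner product of a covariate with the residual $(I-\hat\rho W)y-X\hat\beta$, so it uses every link of the network.

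In applications, however, the network is often the least well observed part of the model. Methods exist for aggregated relational data [5], for many small networks with unobserved links [6], and for noisy networks [7, 8]. Some targets can be estimated without the network [9, 10], and minimax rates for an observed network are studied in [11]. Each of these works treats a particular form of network data. To our knowledge, there is no bound that covers all forms at once. Sharp selection thresholds are known for independent observations [12, 13], but we know of none for the SAR model with a missing network.

In this paper, we ask how much must be known about $W$, and what is the most useful thing to know. We work with independent Gaussian covariates, a fixed signal-to-noise ratio and $p_0\log p=o(n)$. The shape of the network is known and satisfies norm bounds, while the positions of the units in it are hidden. The analyst receives an arbitrary function of the network with at most $n^{(\theta+o(1))n}$ values. There are two main results.

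(1) No such summary carries more information on a regression coefficient than a partition of the units into $(1-\theta)n$ or more blocks, analyzed as if the blocks were independent (Theorem 1).

(2) The information of the best partition gives the selection threshold, including its constant (Theorem 2). The summary that attains it depends on the nuisance parameters.

The closest result to (1) that we know is that of Han and Niles-Weed [14]. They show that randomly permuted *independent* observations are close to an i.i.d. sample. Here the observations are dependent, and the permutation is conditioned on an arbitrary message. Our proof adapts the decomposition into spread families used in combinatorics [15, 16] and, in a related form, in cryptography [17]. We combine it with Gaussian integration by parts. The selection procedure follows the two-stage scheme of [13], and its pilot step rests on the observation that a misspecified Gaussian regression still estimates the direction of $\beta$ [18].

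Section 2 introduces the block score and the procedure. Section 3 states the theorems, and Section 4 evaluates the threshold for the weight matrices simulated in [4]. Section 5 concludes. Proofs are in Appendices A–C.

## 2. The block score procedure for the SAR model

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a permutation $\pi$ and a matrix $Q$, let $Q^\pi=(Q_{\pi(i)\pi(j)})$. For a partition $\mathcal B$ of the units, $[Q]_{\mathcal B}$ is obtained from $Q$ by setting to zero all entries that join different blocks. The *rank* of $\mathcal B$ is $n$ minus its number of blocks.

### 2.1. Network summaries and the block score

Let $W_0=(w_{ij})$ be a known weight matrix, and let $W=W_0^\pi$ with $\pi$ unknown. A *summary* is a function $M=M_n(\pi)$. It has *rate* $\theta\in[0,1]$ if the number $|M|$ of its values satisfies

$$\log|M|\le(\theta+o(1))\,n\log n .$$

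The analyst observes $(X,y,M)$. The full matrix is a summary of rate one. A survey of $\theta n$ adaptively chosen questions about the network, each answered by naming a unit, has rate $\theta$. Community labels with $n^{o(1)}$ classes have rate zero.

Put $T=(I-\rho W_0)^{-1}$, $z=X\beta$, $r=\|\beta\|$ and $\tau^2=r^2+\sigma^2$, and let $X$ have independent standard normal entries. Suppose for the moment that $\pi$ is the identity, so that $y=T(z+\varepsilon)$. The score of an omitted covariate $x_j$ is then $x_j^\top\varepsilon/\sigma^2$, which is what PVS estimates.

Given a partition $\mathcal B$, replace $\varepsilon_B$ by $\mathrm E(\varepsilon_B\mid y_B,z_B)$ in each block $B$. This turns $\varepsilon/\sigma^2$ into the *block score* $H_{\mathcal B}y-F_{\mathcal B}z$, where

$$V_{\mathcal B}=\tau^2[TT^\top]_{\mathcal B}-r^2[T]_{\mathcal B}[T]_{\mathcal B}^\top,\qquad H_{\mathcal B}=[T]_{\mathcal B}^\top V_{\mathcal B}^{-1},\qquad F_{\mathcal B}=H_{\mathcal B}[T]_{\mathcal B}.$$

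The diagonal blocks of $V_{\mathcal B}$ are the matrices $\mathrm{Cov}(y_B\mid z_B)$. The information per unit in the block score is

$$I(\mathcal B)=\frac1n\operatorname{tr}F_{\mathcal B}=\frac1n\mathrm E\|H_{\mathcal B}y-F_{\mathcal B}z\|^2=\frac1{\sigma^2}-\frac1{n\sigma^4}\sum_{B\in\mathcal B}\sum_{i\in B}\mathrm{Var}(\varepsilon_i\mid y_B,z_B). \tag{2.1}$$

We define

$$I_n(\theta)=\max\{I(\mathcal B):\operatorname{rank}\mathcal B\le\theta n\}. \tag{2.2}$$

Thus $I_n(0)$ corresponds to singletons, and $I_n(1)=\sigma^{-2}$.

### 2.2. The procedure

The inputs are two $n\times n$ matrices $H$ and $F$, the sparsity $p_0$, and a margin $\eta\in(0,1)$.

(1) Let $(X_1,y_1)$ consist of the first $n_1=\lceil(np_0\log p)^{1/2}\rceil$ units. In the vector $X_1^\top y_1/\|y_1\|$, set to zero all entries of modulus at most $2\sqrt{\log p}$. Normalize the result to a unit vector $\hat b$, chosen arbitrarily if the result is zero.

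(2) Let $R$ be the diagonal projection onto the remaining units, and put $v=RX\hat b$. Regress $Hy$ on $Fv$ by least squares. Denote the coefficient by $\hat t$ and the residual by $e=Hy-\hat tFv$.

(3) Compute the vector of scores
$$\psi=\{X^\top Re+\hat t\operatorname{tr}(RF)\,\hat b\}/\|e\|.$$

(4) Output $\hat s=\{j:|\psi_j|>(1+\eta/2)\sqrt{2\log(p/p_0)}\}$.

Given $H$ and $F$, this takes $O(n^2+np)$ operations.

## 3. The selection threshold

We impose the following assumptions, where $K$ is a constant.

(C1) The numbers $\rho\in(-1,1)$, $\sigma>0$ and $r>0$ are fixed, $\|W_0\|\le K$, and $\|T\|\le K$.

(C2) The entries of $X$ are independent $N(0,1)$ variables, independent of $\varepsilon$. The law of $(X,\varepsilon)$ does not depend on $\pi$.

(C3) $p_0\ge2$, $p/p_0\to\infty$ and $p_0\log p=o(n)$.

If $\pi$ is uniformly distributed, the likelihood score of an omitted covariate is $x_j^\top h$, where

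$$h=\sigma^{-2}\,\mathrm E(\varepsilon\mid y,z,M).$$

Its conditional variance $\|h\|^2$ is the information that the summary makes available.

**Theorem 1.** *Assume (C1) and (C2), and let $\pi$ be uniform. For every summary of rate $\theta$,*

$$\lim_{n\to\infty}\mathrm E\Big(n^{-1/2}\|h\|-\sqrt{I_n(\theta)}\Big)_+^2=0 .$$

Let $\Theta(\mu)$ be the set of vectors $\beta$ with $\|\beta\|=r$ and exactly $p_0$ nonzero entries, each of modulus at least $\mu$. Put

$$\mu_n(\theta)=\sqrt{\frac{2\log(p/p_0)}{n\,I_n(\theta)}} .$$

**Theorem 2.** *Assume (C1)–(C3), and fix $\theta\in[0,1]$ and $\eta\in(0,1)$. Regard $W_0,\rho,\sigma,r$ and $p_0$ as known.*

*(a) There are a summary of rate $\theta$ and matrices $H,F$ computed from it such that the procedure of Section 2.2 satisfies $|\hat s\triangle s_0|/p_0\to0$ in probability, uniformly over $\pi$ and $\beta\in\Theta((1+\eta)\mu_n(\theta))$. If $\log p_0=o(\log p)$, then also $\mathrm P(\hat s=s_0)\to1$ uniformly.*

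*(b) For every summary of rate $\theta$ and every selector $\hat s=\hat s(X,y,M)$,*

$$\inf_{\pi}\ \inf_{\beta\in\Theta((1-\eta)\mu_n(\theta))}\mathrm P\big(|\hat s\triangle s_0|<p_0/4\big)\to0 .$$

In the terms of [4], part (a) says that the positive discovery rate tends to one and the false discovery rate to zero. The condition $\log p_0=o(\log p)$ holds whenever $p$ grows faster than every power of $n$. The threshold is that of a linear regression with error variance $1/I_n(\theta)$. Incomplete knowledge of the network therefore multiplies the required sample size by $1/\{\sigma^2I_n(\theta)\}$.

Call the network *homogeneous* if there are numbers $t_n,u_n$ with

$$\frac1n\sum_i\big\{|T_{ii}-t_n|+|(TT^\top)_{ii}-u_n|\big\}\to0 .$$

**Corollary 1.** *Assume (C1)–(C3), and let the network be homogeneous. Then*

$$\frac1{I_n(0)}=\sigma^2+(\sigma^2+r^2)\,\nu_n+o(1),\qquad \nu_n=\frac{n\|T\|_F^2}{(\operatorname{tr}T)^2}-1 .$$

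*Theorem 2(a) with $\theta=0$ holds for $H=F=I$. This procedure uses no summary and none of $W_0,\rho,\sigma,r$.*

For such networks, no summary of $o(\log n)$ bits per unit lowers the threshold. The next result shows that knowing the region of every unit does not lower it either, however slowly the regions grow.

**Corollary 2.** *Divide the units into known regions of common size $m_n\to\infty$, and restrict $\pi$ to permutations that preserve every region. Then Theorem 1 and Theorem 2(b) hold for all summaries with $\log|M|\le(\theta+o(1))n\log m_n$.*

Assumption (C1) follows from the usual bounds on the absolute row and column sums of $W_0$ and $T$. It allows directed, sparse and dense networks. Assumption (C2) is a real restriction, because covariates that are correlated along the network would themselves carry information on the links. Likewise, the summary describes the network only. Reports of the neighbors' realized outcomes or covariates are outside the theory.

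## 4. Examples

The loss of information is always comparable to a minimum cut. Define

$$\mathrm{cut}_n(\theta)=\min\{n^{-1}\|W_0-[W_0]_{\mathcal B}\|_F^2:\operatorname{rank}\mathcal B\le\theta n\}.$$

**Proposition 1.** *Under (C1), there is a constant $C=C(K,\rho,\sigma,r)$ such that*

$$C^{-1}\rho^2\,\mathrm{cut}_n(\theta)\le\sigma^{-2}-I_n(\theta)\le C\rho^2\,\mathrm{cut}_n(\theta).$$

Let $\rho\ne0$. Then rate zero gives the known-network threshold if and only if $\|W_0\|_F^2=o(n)$. At the other extreme, suppose that the network is connected and its positive weights are bounded below. A partition of rank at most $\theta n$ cuts at least $(1-\theta)n-1$ links, so every rate $\theta<1$ loses a constant factor.

For the *Case* matrix, the whole curve is explicit.

**Proposition 2.** *Let the units form groups of fixed size $m\ge2$, with weight $1/(m-1)$ on each other member of the group. Then*

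$$I_n(\theta)=I_n(0)+\min\Big\{1,\frac{\theta m}{m-1}\Big\}\big\{\sigma^{-2}-I_n(0)\big\}+O(n^{-1}),\qquad \nu_n=\frac{(m-1)\rho^2}{\{(m-1)(1-\rho)+\rho\}^2}.$$

*Up to $O(n^{-1})$, the maximum (2.2) is attained by keeping some groups whole and splitting the others into singletons.*

Thus, among all ways of spending the budget, it is asymptotically optimal to map some groups completely and ignore the rest.

For the *Rook* matrix on a grid whose sides both diverge, $W_0$ is similar to a symmetric matrix through the square roots of the degrees, so (C1) holds. In the series $T=\sum_k\rho^kW_0^k$, the return probabilities at units far from the boundary are those of the planar simple random walk. Hence the network is homogeneous, and

$$\nu_n\to\frac{\{\rho\Psi(\rho)\}'}{\Psi(\rho)^2}-1,\qquad \Psi(\rho)=\sum_{k\ge0}\binom{2k}{k}^2\Big(\frac\rho4\Big)^{2k}.$$

Table 1 evaluates these formulas at the values of $\rho$ used in [4].

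**Table 1.** Limiting factor $1/\{\sigma^2I_n(0)\}$ in sample size when the network is unobserved, for $r^2=30\sigma^2$.

| $W_0$ | $\rho=0.2$ | $\rho=0.5$ | $\rho=0.8$ |
|---|---|---|---|
| Case, $m=20$ | 1.10 | 2.47 | 18.8 |
| Rook | 1.32 | 3.53 | 13.4 |

## 5. Conclusions

Under (C1)–(C3), we have found the exact trade-off between the length of a network summary and the signal strength needed for variable selection. An optimization over all encodings and all selectors reduces to the optimization (2.2) over partitions.

Correlated or non-Gaussian covariates remain open, as does the constant for exact selection when $p_0$ is a power of $p$. We also give no efficient algorithm for (2.2) on a general network.

## A. Proof of Theorem 1

Throughout the appendices, $C$ denotes constants depending only on $(K,\rho,\sigma,r)$.

Let $D=(y^\top,z^\top)^\top$, and let $P=(0,I)$, so that $PD=z$. Given $\pi$, we have $D\sim N(0,\Sigma^\pi)$, where

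$$\Sigma=\begin{pmatrix}\tau^2TT^\top&r^2T\\ r^2T^\top&r^2I\end{pmatrix}.$$

A $2n\times2n$ matrix $Q$ is treated as an array of $2\times2$ entries $Q_{ij}$ indexed by units. This defines $Q^\pi$ and $[Q]_{\mathcal B}$. We use four elementary facts.

**(F1)** The linear map $(z,\varepsilon)\mapsto D$ and its inverse have bounded norms. So the eigenvalues of $\Sigma$ lie in $[2\kappa_0,C]$ for a constant $\kappa_0\in(0,1)$. The same then holds for $[\Sigma]_{\mathcal B}$, and for the conditional covariance of any coordinates of $D$ given any others.

**(F2)** By the renewal identity, $T_{ii}=1/(1-f_i(\rho))$, where $f_i$ is the first-return generating function of the Markov chain $W_0$. Hence $T_{ii}\ge1/2$. With (F1) and (2.1), this gives $C^{-1}\le I(\mathcal B)\le\sigma^{-2}$.

**(F3)** Under $N(0,[\Sigma]_{\mathcal B})$, we have $z\sim N(0,r^2I)$ and $y\mid z\sim N([T]_{\mathcal B}z,V_{\mathcal B})$. Differentiating the log-density in $z$ gives

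$$H_{\mathcal B}y-F_{\mathcal B}z=P(r^{-2}I-[\Sigma]_{\mathcal B}^{-1})D,\qquad nI(\mathcal B)=\operatorname{tr}(P[\Sigma]_{\mathcal B}^{-1}P^\top)-n/r^2 .$$

In the same way, $\varepsilon/\sigma^2=P(r^{-2}I-(\Sigma^\pi)^{-1})D$.

**(F4)** Detaching one unit from a non-singleton block lowers the rank of $\mathcal B$ by one. It changes $[\Sigma]_{\mathcal B}$, and hence its inverse, by a matrix of bounded norm and rank at most four. By (F3), $I_n(\theta+\delta)\le I_n(\theta)+C(\delta+n^{-1})$.

The proof has three parts. We first show that the dependence between blocks is carried by a graph of bounded degree. We then show that, outside one partition, the summary leaves the edges of this graph unpredictable. Finally, we show that unpredictable edges add no information. Fix $\delta\in(0,\kappa_0^2)$.

**Lemma 1.** *There is a graph $G$ on the units, with degrees at most $\Delta=\Delta(\delta,K,\rho,\sigma,r)$, with the following property. For every partition $\mathcal B$ and every $\kappa\in[0,\kappa_0]$, the entries of*

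$$N=([\Sigma]_{\mathcal B}-\kappa I)^{-1}(\Sigma-[\Sigma]_{\mathcal B})$$

*outside the edges of $G$ have total Frobenius norm at most $\delta\sqrt n$.*

*Proof.* Write $T=(A^\top A)^{-1}A^\top$ with $A=I-\rho W_0$. The spectra of $A^\top A$ and $[\Sigma]_{\mathcal B}-\kappa I$ lie in a fixed compact subset of $(0,\infty)$, where $1/x$ can be uniformly approximated by polynomials. So $N$ is within $\delta/4$ in operator norm, and thus within $\delta\sqrt n/2$ in Frobenius norm, of an expression $\tilde N(W_0)$. This expression is built from $I$, $W_0$ and $W_0^\top$ by linear combinations, products and $[\cdot]_{\mathcal B}$. The number of operations and the coefficients are bounded independently of $n$, $\mathcal B$ and $\kappa$.

Let $W_1$ keep only the entries of $W_0$ that are at least $\zeta>0$. Nonnegativity and the row sums give $\|W_1\|\le K$ and $\|W_0-W_1\|_F^2\le\zeta n$. Each row and column of $W_1$ has at most $K^2/\zeta^2$ nonzero entries.

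The operation $[\cdot]_{\mathcal B}$ contracts both norms. Hence, for $\zeta$ small in terms of $\delta$,

$$\|\tilde N(W_0)-\tilde N(W_1)\|_F\le\delta\sqrt n/2 .$$

The matrix $\tilde N(W_1)$ vanishes on pairs beyond a bounded distance in the undirected graph of $W_1$. Let $G$ join all distinct pairs within that distance. Since $N_{ii}=0$, the claim follows. $\square$

Let $G^\pi$ join $i$ and $j$ when $G$ joins $\pi(i)$ and $\pi(j)$.

**Lemma 2.** *For large $n$, the permutations can be divided into cells on which $M$ is constant, as follows. Apart from exceptional cells of total probability at most $e^{-n}$, each cell $\mathcal Q$ has a partition $\mathcal B$ of rank at most $(\theta+2\delta)n$ such that, for every $\pi$,*

$$\frac{|\{\pi'\in\mathcal Q:Y(\pi,\pi')\ge\delta n\}|}{|\mathcal Q|}\le2^{\Delta n}(\log n)^{-\delta^2n/(2\Delta)}. \tag{A.1}$$

*Here $Y(\pi,\pi')$ counts the common edges of $G^\pi$ and $G^{\pi'}$ that join different blocks of $\mathcal B$.*

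*Proof.* Fix a value of $M$, and let $\mathcal R$ be the set of permutations with this value that have not yet been assigned to a cell. If $|\mathcal R|<e^{-n}n!/|M|$, make $\mathcal R$ an exceptional cell. Such cells have total probability at most $e^{-n}$.

Otherwise, for a forest $\Phi$ on the units with $|\Phi|$ edges, put $\mathcal R_\Phi=\{\pi\in\mathcal R:\Phi\subset G^\pi\}$. Choose $\Phi$ to maximize $|\mathcal R_\Phi|(\log n)^{|\Phi|}$. Make $\mathcal Q=\mathcal R_\Phi$ a cell, and repeat.

Let $k=|\Phi|$, and root each of the $n-k$ trees of $\Phi$. For $\pi\in\mathcal R_\Phi$, a root has at most $n$ possible images. Any other unit has at most $\Delta$, given the image of its parent. Comparison with the empty forest yields

$$e^{-n}n!/|M|\le|\mathcal R|\le|\mathcal R_\Phi|(\log n)^k\le n^{n-k}(\Delta\log n)^k. \tag{A.2}$$

Since $n!\ge(n/e)^n$, we obtain $k\le(\theta+o(1))n$. Let $\mathcal B$ consist of the trees of $\Phi$, with all trees of more than $1/\delta$ units merged into one block. Its rank is at most $k+\delta n$.

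Suppose that $Y(\pi,\pi')\ge\delta n$. Each counted edge touches a tree with at most $1/\delta$ units, and such a tree meets at most $\Delta/\delta$ of these edges. So at least $\delta^2n/\Delta$ trees are touched. Contract the trees and take a spanning forest of the counted edges. This gives a set $E\subset G^\pi$ of at least $\delta^2n/(2\Delta)$ edges such that $\Phi\cup E$ is a forest contained in $G^{\pi'}$.

By the choice of $\Phi$, we have $|\mathcal R_{\Phi\cup E}|\le(\log n)^{-|E|}|\mathcal Q|$. There are at most $2^{\Delta n}$ subsets $E$ of $G^\pi$, which proves (A.1). $\square$

*Proof of Theorem 1.* Put $a=\sqrt{nI_n(\theta)}$ and $d(x)=(\|x\|-a)_+$. The function $d$ is convex and 1-Lipschitz. We show that $\mathrm E\,d(h)^2\le C\delta^{1/4}n$ for large $n$. Since $\delta$ is arbitrary, this suffices.

By Jensen's inequality, we may replace $M$ in the definition of $h$ by the cell of $\pi$. The exceptional cells contribute at most $e^{-n}n/\sigma^2$, because $\varepsilon$ is independent of $\pi$. So let $\pi$ be uniform on a non-exceptional cell, with partition $\mathcal B$. All bounds below are uniform over cells.

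*Step 1: a smooth score.* For $\kappa\in[0,\kappa_0]$, put $S_\pi=\Sigma^\pi-\kappa I$, and let $D_\kappa\mid\pi\sim N(0,S_\pi)$. Let $f_\kappa$ be the mixture density of $D_\kappa$. Its score is

$$g_\kappa=\nabla\log f_\kappa(D_\kappa)=-\mathrm E(S_\pi^{-1}D_\kappa\mid D_\kappa),$$

so $0\le\mathrm E\|g_\kappa\|^2\le Cn$.

The density $f_\kappa$ is a finite mixture of nondegenerate Gaussians and satisfies $\partial_\kappa f_\kappa=-\frac12\sum_i\partial_i^2f_\kappa$. The identity for the derivative of Fisher information along the heat flow [19] therefore reads

$$\frac{d}{d\kappa}\mathrm E\|g_\kappa\|^2=\mathrm E\|\nabla g_\kappa\|_F^2 .$$

Hence we can fix $\kappa\in(0,\sqrt\delta)$ such that $h_\kappa=P(g_\kappa+r^{-2}D_\kappa)$ satisfies

$$\mathrm E\|\nabla h_\kappa\|_F^2\le Cn/\sqrt\delta. \tag{A.3}$$

Realize $D=D_\kappa+\sqrt\kappa\,\xi$, with $\xi$ independent and standard normal. The score of a convolution is a conditional expectation, so $g_0=\mathrm E(g_\kappa\mid D)$. By (F3),

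$$h=P(g_0+r^{-2}D)=\mathrm E(h_\kappa+r^{-2}\sqrt\kappa\,P\xi\mid D).$$

Consequently,

$$\mathrm E\,d(h)^2\le2\,\mathrm E\,d(h_\kappa)^2+C\sqrt\delta\,n. \tag{A.4}$$

*Step 2: the dependence between blocks has a small posterior mean.* Put $\Lambda_\pi=[S_\pi]_{\mathcal B}$ and $N_\pi=\Lambda_\pi^{-1}S_\pi-I$. Then $\|N_\pi\|\le C$, and $N_\pi$ vanishes inside the blocks of $\mathcal B$. It is the relabeling by $\pi$ of the matrix in Lemma 1 for the partition $\pi(\mathcal B)$. Splitting off the entries outside $G^\pi$ and $G^{\pi'}$ gives

$$\langle N_\pi,N_{\pi'}\rangle_F\le C\min\{n,\ Y(\pi,\pi')+\delta n\}.$$

Given $(\pi,D_\kappa)$, draw $\pi'$ from the posterior law given $D_\kappa$. All the $S_\pi$ have the same determinant, so the posterior density with respect to the uniform law on the cell is at most $\exp(C\|D_\kappa\|^2)$. With probability tending to one, $\|D_\kappa\|^2\le Cn$. The bound (A.1) decays faster than every exponential in $n$, so $\mathrm P(Y(\pi,\pi')\ge\delta n)\to0$. Thus, for large $n$,

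$$\mathrm E\|\mathrm E(N_\pi\mid D_\kappa)\|_F^2=\mathrm E\langle N_\pi,N_{\pi'}\rangle_F\le C\delta n. \tag{A.5}$$

*Step 3: comparison with the block score.* Put $u=P(r^{-2}I-\Lambda_\pi^{-1})D_\kappa$. Let $\varphi$ be $h_\kappa$ minus its projection onto the centered ball of radius $a$. Then $\varphi$ is a function of $D_\kappa$, with $\|\varphi\|=d(h_\kappa)$ and $\|\nabla\varphi\|_F\le\|\nabla h_\kappa\|_F$ almost everywhere. Gaussian integration by parts, conditionally on $\pi$, gives

$$\mathrm E\langle h_\kappa-u,\varphi\rangle=\mathrm E\big\langle(\Lambda_\pi^{-1}-S_\pi^{-1})D_\kappa,P^\top\varphi\big\rangle=\mathrm E\langle N_\pi,P^\top\nabla\varphi\rangle_F .$$

In the last term, $N_\pi$ may be replaced by $\mathrm E(N_\pi\mid D_\kappa)$. By (A.3), (A.5) and the Cauchy–Schwarz inequality, this term is at most $C\delta^{1/4}n$.

On the other hand, $\langle h_\kappa,\varphi\rangle=\|\varphi\|^2+a\|\varphi\|$ and $\langle u,\varphi\rangle\le(a+d(u))\|\varphi\|$. So

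$$\langle h_\kappa-u,\varphi\rangle\ge\|\varphi\|^2-d(u)\|\varphi\|\ge\tfrac12\{\|\varphi\|^2-d(u)^2\},$$

and therefore

$$\mathrm E\,d(h_\kappa)^2\le\mathrm E\,d(u)^2+C\delta^{1/4}n. \tag{A.6}$$

Given $\pi$, the vector $u$ is centered Gaussian with a covariance of bounded norm. By (F1), (F3) and (F4), the trace of this covariance is at most

$$nI(\pi(\mathcal B))+C\kappa n\le a^2+C\sqrt\delta\,n .$$

Hence $\mathrm E\,d(u)^2\le\mathrm E(\|u\|^2-a^2)_+\le C\sqrt\delta\,n+C\sqrt n$. Combining this with (A.4) and (A.6) proves the theorem. $\square$

## B. Proof of Theorem 2

**Lemma 3.** *Assume (C1)–(C3). Let $H$ and $F$ be nonrandom given $\pi$, with $\|H\|,\|F\|\le C$, $\operatorname{tr}(HT^\pi)\ge n/C$ and $\operatorname{tr}F\ge n/C$. Put*

$$\gamma=\frac{\operatorname{tr}(HT^\pi)}{\{n\min_t\mathrm E\|Hy-tFz\|^2\}^{1/2}} .$$

*If $\gamma^2\ge I_n(\theta)-o(1)$ uniformly in $\pi$, then the procedure has the properties stated in Theorem 2(a).*

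*Proof.* All estimates are uniform in $(\pi,\beta)$. We repeatedly use that a quadratic form in a standard Gaussian vector, with a matrix of bounded norm and rank $O(k)$, deviates from its mean by $O_p(\sqrt k)$.

Put $b=\beta/r$. Then $X=zb^\top/r+Z$, where $Z$ is independent of $(y,z)$ and has independent $N(0,I-bb^\top)$ rows.

*The pilot.* The vector $X_1^\top y_1/\|y_1\|$ equals $\lambda b$ plus centered Gaussian noise with coordinate variances at most one. Here $\lambda=z_1^\top y_1/(r\|y_1\|)$, with $z_1=X_1\beta$. With probability tending to one, $\lambda\ge\sqrt{n_1}/C$ by (F2), and all noise coordinates are at most $2\sqrt{\log p}$ in modulus. The thresholded vector is then within $4\sqrt{p_0\log p}$ of $\lambda b$. Since $p_0\log p=o(n_1)$, we get $\|\hat b-b\|=o_p(1)$.

*The scores.* Write $\hat b=\alpha b+\alpha'\omega$, where $\omega$ is a unit vector orthogonal to $b$. Condition on $y$, $z$ and $X_1$. Then

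$$RX=Rzb^\top/r+g\omega^\top+\tilde Z,\qquad v=\alpha Rz/r+\alpha'g .$$

Here $g\sim N(0,R)$ is independent of $\tilde Z$, whose non-pilot rows are independent $N(0,I-bb^\top-\omega\omega^\top)$ vectors.

Since $n_1=o(n)$, we have $\|v-z/r\|=o_p(\sqrt n)$. Also $\mathrm E\|Fz\|^2\ge n/C$. It follows that

$$\hat t=O_p(1),\qquad \|e\|^2=\min_t\mathrm E\|Hy-tFz\|^2+o_p(n).$$

The minimum is at least $\sigma^2\|HT^\pi\|_F^2\ge n/C$. Now decompose

$$\|e\|\psi=b\,\{z^\top Re/r+\hat t\alpha\operatorname{tr}(RF)\}+\omega\,\{g^\top e+\hat t\alpha'\operatorname{tr}(RF)\}+\tilde Z^\top e .$$

The two trace terms center the quadratic forms $z^\top RFRz/r^2$ and $g^\top Fg$. So the first brace equals $z^\top RHy/r+O_p(\sqrt n)=r\operatorname{tr}(HT^\pi)+o_p(n)$, and the second is $O_p(\sqrt n)$.

The vector $e$ does not involve $\tilde Z$. Hence

$$\psi_j=\sqrt n\,\beta_j\{\gamma+o_p(1)\}+O_p(1)\,\omega_j+\xi_j .$$

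The remainder terms are common to all $j$, and each $\xi_j$ is conditionally centered normal with variance at most one.

*The errors.* Let $\ell=\sqrt{2\log(p/p_0)}$, which diverges. With probability tending to one, every false selection has $|\xi_j|>(1+\eta/4)\ell$, and every omission has $|\xi_j|>\eta\ell/4$. The expected number of irrelevant indices with the first property and relevant indices with the second is at most

$$2p\,(p/p_0)^{-(1+\eta/4)^2}+2p_0\,(p/p_0)^{-\eta^2/16}\le4p_0\,(p/p_0)^{-\eta^2/16}.$$

This is $o(p_0)$, and it is $o(1)$ if $\log p_0=o(\log p)$. $\square$

*Proof of (a).* Take a partition attaining (2.2), and put $L=\lceil\sqrt{\log n}\rceil$. Merge all its blocks with more than $L$ units into one block $B_0$, which may be empty. The resulting partition $\mathcal B$ has rank at most $\theta n+n/L$. By (2.1), $I(\mathcal B)\ge I_n(\theta)$. The summary has three parts.

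(1) It lists the units with $\pi(i)\in B_0$ and their values $\pi(i)$. There are at most $2^nn^{|B_0|}$ possibilities.

(2) It marks the first unit of each other block $\pi^{-1}(B)$, and gives each remaining unit a pointer to the marked unit of its block. There are at most $2^n\prod_{B\ne B_0}n^{|B|-1}$ possibilities.

(3) It gives the entries of $H_{\mathcal B}^\pi$ and $F_{\mathcal B}^\pi$ inside these other blocks, rounded to multiples of $L^{-2}$. There are at most $(CL^2)^{2nL}$ possibilities.

Thus $\log|M|\le(\operatorname{rank}\mathcal B+1)\log n+o(n\log n)$, and the rate is $\theta$.

The summary determines matrices $H$ and $F$ within $1/L$ of $H_{\mathcal B}^\pi$ and $F_{\mathcal B}^\pi$ in operator norm. For the unrounded matrices, (2.1) gives

$$\operatorname{tr}(H_{\mathcal B}^\pi T^\pi)=\operatorname{tr}F_{\mathcal B}=\mathrm E\|H_{\mathcal B}^\pi y-F_{\mathcal B}^\pi z\|^2=nI(\mathcal B).$$

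Hence $\gamma^2\ge I(\mathcal B)-o(1)$, and Lemma 3 applies. $\square$

*Proof of (b).* Put $\mu=(1-\eta)\mu_n(\theta)$ and $q=\lfloor p/p_0\rfloor$. Let $\pi$ be uniform. Choose $p_0-1$ disjoint lists of $q$ indices from $\{2,\dots,p\}$. Independently in each list, give the coefficient $\mu$ to one uniformly chosen index. Set $\beta_1=\{r^2-(p_0-1)\mu^2\}^{1/2}$, and set all other coefficients to zero. By (C3) and (F2), $p_0\mu^2\to0$, so $\beta\in\Theta(\mu)$ for large $n$.

If $|\hat s\triangle s_0|<p_0/4$, then $\hat s$ agrees with $s_0$ on more than half of the lists. By Markov's inequality, it suffices to show that the probability of agreement on a given list tends to zero, uniformly over lists. We may reveal the active indices outside that list. Let $z_-$ be their contribution to $z$.

For $t\le r^2$ and $x\in\mathbb R^n$, let $p_t(y\mid x)$ be the density of $T^\pi\{x+N(0,(\tau^2-t)I)\}$, averaged over $\pi$ given $M$. Let $\mathrm P_j$ be the law of $(X,y,M)$ when the $j$th index of the list is active, and write $x_j$ for its column. Let $\mathrm P_0$ be the law under which $y$ instead has conditional density $p_{r^2-\mu^2}(y\mid z_-)$. Then

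$$L_j=\frac{d\mathrm P_j}{d\mathrm P_0}=\frac{p_{r^2}(y\mid z_-+\mu x_j)}{p_{r^2-\mu^2}(y\mid z_-)} .$$

For any disjoint events $E_1,\dots,E_q$, symmetry gives

$$\frac1q\sum_j\mathrm P_j(E_j)\le q^{-\eta/2}+\mathrm P_1(L_1>q^{1-\eta/2}). \tag{B.1}$$

We bound $L_1$ using Föllmer's drift; see [20]. Under $\mathrm P_1$, realize $z_-$, $z$ and $z+\varepsilon$ as the values at times $r^2-\mu^2$, $r^2$ and $\tau^2$ of a Brownian motion $U$ in $\mathbb R^n$, independent of $\pi$. Let $\mathcal G_t$ be generated by $y$, $M$ and the path of $U$ up to time $t$.

Given $(\pi,U_{\tau^2})$, the process $U$ is a Brownian bridge. Projecting its drift onto $\mathcal G_t$ gives $dU_t=b_t\,dt+d\tilde U_t$ for $t\le r^2$, where $\tilde U$ is a $\mathcal G$-Brownian motion and

$$b_t=\frac{\mathrm E(U_{\tau^2}-U_t\mid\mathcal G_t)}{\tau^2-t}=\nabla_x\log p_t(y\mid U_t).$$

The linear mean of the bridge gives $b_t=\sigma^{-2}\mathrm E(\varepsilon\mid\mathcal G_t)$. By the Markov property, $b_{r^2}=h$. Therefore $b_t=\mathrm E(h\mid\mathcal G_t)$.

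Since $p_t$ solves the backward heat equation in $x$, Itô's formula yields

$$\log L_1=\int_{r^2-\mu^2}^{r^2}b_t^\top d\tilde U_t+\frac12\int_{r^2-\mu^2}^{r^2}\|b_t\|^2dt .$$

The first term has mean zero and variance at most $n\mu^2/\sigma^2=O(\log q)$. For the second, we have $\|b_t\|\le a+d(b_t)$ in the notation of Appendix A. Jensen's inequality and Theorem 1 give $\mathrm E\,d(b_t)^2\le\mathrm E\,d(h)^2=o(n)$. Hence

$$\log L_1\le\tfrac12n\mu^2I_n(\theta)+o_p(\log q)=\{(1-\eta)^2+o_p(1)\}\log q .$$

As $(1-\eta)^2<1-\eta/2$, the right side of (B.1) tends to zero. $\square$

## C. Proofs of the corollaries and propositions

*Proof of Corollary 1.* For singletons, (2.1) gives

$$I_n(0)=\frac1n\sum_i\frac{T_{ii}^2}{\tau^2(TT^\top)_{ii}-r^2T_{ii}^2}.$$

The denominators are bounded below by (F1). Under homogeneity, we may therefore replace $T_{ii}$ and $(TT^\top)_{ii}$ by their averages, with error $o(1)$. This gives the formula for $I_n(0)$.

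For $H=F=I$, we have $\min_t\mathrm E\|y-tz\|^2=\tau^2\|T\|_F^2-r^2(\operatorname{tr}T)^2/n$. So $\gamma^{-2}=\sigma^2+\tau^2\nu_n$, and Lemma 3 applies. $\square$

*Proof of Corollary 2.* The law of $\pi$ enters the proofs only through Lemma 2. There are now $(m_n!)^{n/m_n}\ge(m_n/e)^n$ permutations, and each root has at most $m_n$ images. Use this count in place of $n!$, and the weight $(\log m_n)^{|\Phi|}$. Then (A.2) becomes

$$e^{-2n}m_n^n/|M|\le m_n^{n-k}(\Delta\log m_n)^k,$$

so again $k\le(\theta+o(1))n$. The bound (A.1) holds with $\log m_n$ in place of $\log n$, and it still decays faster than every exponential in $n$. $\square$

*Proof of Proposition 1.* For $i\in B$, the variable $\varepsilon_i+\rho\sum_{j\notin B}w_{ij}y_j$ is a function of $(y_B,z_B)$. By (F1), $\mathrm{Var}(\varepsilon_i\mid y_B,z_B)$ is therefore within constant factors of $\rho^2\sum_{j\notin B}w_{ij}^2$. Insert this in (2.1) and optimize over $\mathcal B$. $\square$

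*Proof of Proposition 2.* On each group, $T$ is a multiple of $I+c\mathbf 1\mathbf 1^\top$, where $c=\rho/\{(m-1)(1-\rho)\}$. This gives $\nu_n=(m-1)c^2/(1+c)^2$, which is the stated value.

Different groups are independent. Splitting blocks along groups therefore preserves $I(\mathcal B)$ and does not raise the rank. So we may assume that every block lies within a group.

Consider a block of size $k$, and put $\chi=\tau^2/\sigma^2\ge1$. Each of the $k-1$ directions orthogonal to $\mathbf 1$ contributes $\sigma^{-2}$ to $\operatorname{tr}F_{\mathcal B}$. The direction $\mathbf 1$ contributes $\sigma^{-2}(1-d_k)$, where

$$d_k=\frac{\chi c^2k(m-k)}{(1+ck)^2+\chi c^2k(m-k)}=\frac{\chi c^2(m-k)}{k^{-1}+2c+c^2k+\chi c^2(m-k)} .$$

The last denominator is positive and decreases in $k$, because $\chi\ge1$. Hence $d_k\ge d_1(m-k)/(m-1)$, with equality for $k=1$ and $k=m$.

A partition with at least $(1-\theta)n$ blocks therefore satisfies

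$$1-\sigma^2I(\mathcal B)=\frac1n\sum_Bd_{|B|}\ge\frac{d_1}{n(m-1)}\sum_B(m-|B|)\ge d_1\Big(1-\frac{\theta m}{m-1}\Big)_+ .$$

Keeping $\min\{\lfloor\theta n/(m-1)\rfloor,n/m\}$ groups whole and splitting the rest into singletons attains this bound up to $O(n^{-1})$. Since $d_1=1-\sigma^2I_n(0)$, the formula follows. $\square$
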